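# A Short Proof of the Capacity Law for Sparsely Encoded Associative Memory, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**—*An autocorrelation memory of $n$ neurons with outputs 0 and 1 stores independent, uniformly random patterns having exactly $k$ active components. We determine how many of them can be equilibria simultaneously when $k\sim cn^{1-e}$ ($0<e<1$, $e\ne1/2$) or $k\sim c\log n$. A short proof confirms the three orders of growth in the capacity theorem of Amari (1989). It also gives the exact constants, both under activity control and under the fixed threshold used in his calculation. His constant is exact for the fixed threshold when $1/2<e<1$, and needs correction in the other cases.*

**Keywords**—Associative memory, Sparse encoding, Memory capacity, Generating function, Second moment method.

## 1. INTRODUCTION

A correlation memory with unbiased $\pm1$ patterns stores on the order of $n/\log n$ of them exactly (McEliece, Posner, Rodemich, & Venkatesh, 1987). Sparse patterns can do much better (Willshaw, Buneman, & Longuet-Higgins, 1969; Palm, 1980). For additive Hebbian weights and patterns of fixed activity $cn^{-e}$, Amari (1989, Theorem 1) gave the capacity as

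$$
\frac{n^{3e}}{8c^3(1+3e)\log n}\ \ (e<\tfrac12),\qquad
\frac{n^{1+e}}{8c(2+e)\log n}\ \ (e>\tfrac12),\qquad
\frac{n^2}{24c(\log n)^2}\ \ (e\to1), \tag{1.1}
$$

where $e\to1$ stands for activity $c(\log n)/n$. His proof is an outline. It uses a normal approximation far into the tails, treats errors as independent, and replaces activity control by a fixed threshold.

The closest rigorous work is that of Gripon, Heusel, Löwe, and Vermet (2016). They established the order $n^2/(\log n)^2$ for the stability of one prescribed pattern, with independent components of activity $(\log n)/n$. Heusel and Löwe (2017) found a sharp constant of this kind for a ternary model, and report that the earlier bounds were also shown to be sharp. Löwe and Vermet (2026) treated higher-order interactions, again for one prescribed pattern. We know of no earlier complete proof for simultaneous stability at fixed activity.

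The present paper gives such a proof for $0<e<1$, $e\neq1/2$, and for $e\to1$. **Formula (1.1) cannot be proved as printed, because its constants are not all correct.** We prove its three orders of growth and find the exact constants, with matching upper and lower bounds, under both firing rules.

The proof rests on two observations.

1. For $e>1/2$ and $e\to1$, the relevant weights have asymptotically the generating function of independent Poisson variables. This one formula gives storage through Markov's inequality and failure through a second moment.
2. For $e<1/2$, the crosstalk at a neuron is essentially determined by the number of patterns that use it. Only the extremes of $n$ binomial variables then matter.

Neither the limiting distribution of the crosstalk nor its covariances are needed. The only results quoted are two classical tail estimates, stated in Section 5.3.

The tools are not new. The split into signal and crosstalk is used by Amari, and exponential moments by Gripon et al. A union bound over pairs of competitors appears for Gaussian memories in Barnfield, Kim, Nichani, Lee, and Lu (2026). The truncated second moment is standard for extremes (see Kistler, 2014), and Bovier (1999) used negative dependence to bound a capacity from above. The effect of "unit usage" is familiar for clipped weights (Graham & Willshaw, 1995).

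## 2. THE MEMORY MODEL

Patterns $\mathbf s^1,\dots,\mathbf s^m\in\{0,1\}^n$, each with $k$ ones, are stored in the weights

$$
w_{ij}=\frac1n\sum_{\mu=1}^m s_i^\mu s_j^\mu\quad(i\ne j),\qquad w_{ii}=0 .
$$

Let $a=k/n$. In state $\mathbf x$, neuron $i$ receives the input $\sum_j w_{ij}x_j$. We consider two rules for the next state.

* **Activity control.** The $k$ neurons with the largest inputs fire, ties being broken in any way. This is the rule by which Amari defines the model.
* **Fixed threshold.** A neuron fires when its input exceeds $h=ma^3+a/2$. This is the rule with which he calculates (his equation (6.3), with a noiseless input).

A pattern is an equilibrium if the rule maps it to itself.

## 3. SPARSE RANDOM ENCODING

The supports $S^\mu=\{i:s_i^\mu=1\}$ are independent and uniformly distributed over the $k$-subsets of $\{1,\dots,n\}$. We fix $c>0$ and assume either

$$
k\sim cn^{1-e}\quad(0<e<1,\ e\neq\tfrac12)\qquad\text{or}\qquad k\sim c\log n .
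$$

The second case is denoted by $e\to1$, and in it we put $e=1$ in all formulas. Logarithms are natural, and the letter $e$ always means the sparseness exponent. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

## 4. MEMORY AND INFORMATION CAPACITIES

Let $P_n(m)$ be the probability that all $m$ patterns are equilibria. Define $u_c,v_c>1$ by

$$
\frac{u_c\log u_c}{u_c-1}-1=\frac6c,\qquad \log v_c-\frac{v_c-1}{v_c+1}=\frac3c . \tag{4.1}
$$

Both left sides increase from 0 to $\infty$ on $(1,\infty)$, so the solutions exist and are unique.

**Theorem 1.** *For the model and encoding of Sections 2 and 3, let $C_n$ be as follows.*

| | Activity control | Fixed threshold |
|---|---|---|
| $0<e<\frac12$ | $\dfrac{n^{3e}}{8c^3\log n}$ | $\dfrac{n^{3e}}{8c^3\log n}$ |
| $\frac12<e<1$ | $\dfrac{n^{1+e}}{12c\log n}$ | $\dfrac{n^{1+e}}{8c(2+e)\log n}$ |
| $e\to1$ | $\dfrac{n^2}{c^2(v_c-1/v_c)(\log n)^2}$ | $\dfrac{n^2}{2c^2(u_c-1)(\log n)^2}$ |

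*For every $\varepsilon>0$ and every sequence $m=m(n)$:*

*(i) if $m\le(1-\varepsilon)C_n$, then $P_n(m)\to1$;*

*(ii) if $m\ge(1+\varepsilon)C_n$, then $\limsup P_n(m)\le1/2$, and $P_n(m)\to0$ if in addition $m=O(C_n)$.*

Thus $C_n$ is the capacity in Amari's sense: asymptotically, it is the largest $m$ for which $P_n(m)\to1$. The proof is given in Section 5.

The theorem compares with (1.1) as follows.

* For $e<1/2$, the printed value is too small by the factor $1+3e$. The errors at one neuron in different patterns are far from independent.
* For $1/2<e<1$, the printed value is exact for the fixed threshold. Activity control stores $(4+2e)/3$ times as many patterns.
* For $e\to1$, the printed constant $1/(24c)$ is the large-$c$ asymptotic form of the fixed-threshold constant, since $u_c-1\sim12/c$. At $c=1$ the true constants are about $0.0190$ and $0.00046$, both below $1/24$. The printed number of patterns then fails to be stored, w.h.p., under either rule.

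One pattern carries information $\log\binom nk\sim ek\log n$. The information capacity is therefore asymptotic to $ekC_n\log n$, which is of order $n^{1+2e}$ for $e<1/2$ and of order $n^2$ in the other two cases.

As in (1.1), the boundary $e=1/2$ is left out. We do not treat non-sparse encoding, covariance weights, or recall from noisy inputs.

## 5. PROOF OF THE THEOREM

### 5.1. Signal and crosstalk

Write $L=\log n$ and $\lambda=mka^2$, so that $nh=\lambda+k/2$. In state $\mathbf s^\mu$, the input to neuron $i$, multiplied by $n$, is

$$
(k-1)s_i^\mu+N_i^\mu,\qquad N_i^\mu=\sum_{\nu\ne\mu}s_i^\nu\,\bigl|(S^\nu\cap S^\mu)\setminus\{i\}\bigr| .
$$

A *triple* is $(\mu,i,j)$ with $i\in S^\mu$ and $j\notin S^\mu$. The fixed threshold stores all the patterns exactly when every triple satisfies

$$
N_i^\mu>\lambda-k/2+1,\qquad N_j^\mu\le\lambda+k/2 . \tag{5.1}
$$

Activity control stores them all if $N_j^\mu-N_i^\mu<k-1$ for every triple. Call a triple *reversed* if $N_j^\mu-N_i^\mu>k-1$. One reversed triple makes both rules fail.

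By passing to subsequences, we may assume that $m/C_n$ has a limit. Finite limits are treated in Sections 5.2 and 5.3, and the infinite limit in Section 5.4.

### 5.2. The cases $e>1/2$ and $e\to1$

Here $m=O(n^2/(kL))$ and $Lk^2/n\to0$. Call a pair of neurons an *edge*, and a set of edges with a common centre a *star*. Then $N_i^\mu$ counts the occurrences, in the other patterns, of the edges of the star

$$
F_i^\mu=\bigl\{\{i,l\}:l\in S^\mu\setminus\{i\}\bigr\}.
$$

The two stars of a triple have $k-1$ and $k$ edges, and share none.

A pattern contains a given edge with probability $b=\frac{k(k-1)}{n(n-1)}\le a^2$. With $\beta=mb$, we have

$$
\beta=O(k/L),\qquad \beta|F_i^\mu|=\lambda+O(k/L). \tag{5.2}
$$

Call $u=u(n)>0$ *moderate* if $\log u=O(L/k)$. Since $L/k$ is bounded, this implies $u-1=O(L/k)$. Products and reciprocals of moderate numbers are moderate.

**Lemma 1** (Appendix A). *Let $F$ be a given union of at most four stars, each with at most $k$ edges. Let $W_f$ be the number of patterns containing the edge $f$, among $m-1$ or $m-2$ independent patterns. If the $u_f$ are uniformly moderate, then, uniformly in $F$,*

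$$
E\prod_{f\in F}u_f^{W_f}=\exp\Bigl\{\beta\sum_{f\in F}(u_f-1)+o(1)\Bigr\}.
$$

In particular, for a triple and moderate $u_1,u_0$, conditioning on $S^\mu$ and using (5.2) gives

$$
E\bigl[u_1^{N_i^\mu}u_0^{N_j^\mu}\bigr]=\exp\{\lambda(u_1+u_0-2)+O(1)\}. \tag{5.3}
$$

Now let $m\sim\theta n^2/(kL)$ with $0<\theta<\infty$, so that $\lambda\sim\theta k^2/L$ and

$$
mk=n^{2+o(1)},\qquad mn=n^{2+e+o(1)},\qquad mkn=n^{3+o(1)}. \tag{5.4}
$$

Put $g(u)=u\log u-u+1$. The next lemma supplies the converse to the union bounds below.

**Lemma 2** (Appendix B). *Let $u_1,u_0$ be moderate, with $\lambda g(u_1)\le AL$ and $\lambda g(u_0)\le BL$ for constants satisfying*

$$
A<2,\qquad B<2+e,\qquad A+B<3 .
$$

*Then w.h.p. some triple has $N_i^\mu=\lambda u_1+o(k)$ and $N_j^\mu=\lambda u_0+o(k)$.*

**Fixed threshold.** Put $u=1+k/(2\lambda)$, which is moderate, and let $J_1=\lim\lambda g(u)/L$. Apply Markov's inequality to $u^{N_j^\mu}$ and to $u^{-N_i^\mu}$, using (5.3) and $2\log u\le u-1/u$. Each inequality in (5.1) fails with probability at most a constant times

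$$
\exp\{\lambda(u-1-\log u)-\tfrac k2\log u\}=\exp\{-\lambda g(u)\}. \tag{5.5}
$$

There are $mn$ such inequalities, so $P_n(m)\to1$ if $J_1>2+e$.

If $J_1<2+e$, apply Lemma 2 with $u_1=1$ and $u_0=1+(1+\eta)k/(2\lambda)$, where $\eta>0$ is small. Its hypotheses hold because $\lambda g(u_0)=\lambda g(u)+O(\eta L)$. The resulting triple violates (5.1), so $P_n(m)\to0$.

**Activity control.** Define the moderate number $v>1$ by $\lambda(v-1/v)=k$, and let $J_2=\lim\lambda\{g(v)+g(1/v)\}/L$. Apply Markov's inequality to $v^{N_j^\mu-N_i^\mu}$. By (5.3), the probability that $N_j^\mu-N_i^\mu\ge k-1$ is at most a constant times

$$
\exp\{\lambda(v+1/v-2)-k\log v\}=\exp\{-\lambda g(v)-\lambda g(1/v)\}. \tag{5.6}
$$

There are fewer than $mkn$ triples, so $P_n(m)\to1$ if $J_2>3$.

If $J_2<3$, increase $v$ so that $\lambda(v-1/v)=(1+\eta)k$, and take $u_1=1/v$ and $u_0=v$. For small $\eta$ we can choose $A,B$ with $A+B<3$, and the other hypotheses of Lemma 2 follow:

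* Since $g(1/v)\le g(v)$, we may take $A<3/2$.
* If $e<1$, then $v\to1$ and $g(v)\sim g(1/v)$, so we may take $B<3/2$.
* If $e\to1$, then $B<3=2+e$.

Lemma 2 now gives a reversed triple w.h.p., so $P_n(m)\to0$.

With $u$ and $v$ held fixed, the left sides of (5.5) and (5.6) increase with $\lambda$. The two storage bounds therefore hold for all smaller $m$ as well, including $m=o(C_n)$.

**The constants.** If $e<1$, both $u-1$ and $v-1$ are asymptotic to $k/(2\lambda)\to0$. As $g(1+z)\sim z^2/2$ for $z\to0$,

$$
J_1=\frac1{8\theta},\qquad J_2=\frac1{4\theta}.
$$

The critical values are thus $\theta=1/(8(2+e))$ and $\theta=1/12$.

If $e\to1$, then $u$ and $v$ converge, and their limits satisfy $2(u-1)=v-1/v=1/(c\theta)$. In terms of these limits,

$$
J_1=\frac c2\Bigl(\frac{u\log u}{u-1}-1\Bigr),\qquad J_2=c\Bigl(\log v-\frac{v-1}{v+1}\Bigr).
$$

Both decrease strictly in $\theta$, and the equations $J_1=3$, $J_2=3$ are (4.1). Substituting the critical values in $m\sim\theta n^2/(kL)$ gives the last two rows of the table.

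### 5.3. The case $e<1/2$

We use two classical facts. First, if $X$ is a sum of independent Bernoulli or hypergeometric variables, then for $x>0$,

$$
\mathrm{Prob}\{|X-EX|\ge x\}\le2\exp\Bigl\{-\frac{x^2}{2EX+2x}\Bigr\}. \tag{5.7}
$$

This is the Chernoff–Bernstein bound. It covers hypergeometric terms by Hoeffding (1963, Theorem 4).

Second, let $X$ be binomial with variance $\sigma^2$, and let $y\to\infty$ with $y=o(\sigma^{1/3})$. Then, for either sign (Bollobás, 2001, Chapter 1),

$$
\mathrm{Prob}\{\pm(X-EX)\ge y\sigma\}=\exp\{-(1+o(1))y^2/2\}. \tag{5.8}
$$

Let $d_i$ be the number of patterns containing $i$. It is binomial with parameters $m$ and $a$. Put $\xi_i=a(d_i-ma)$.

**Lemma 3** (Appendix C). *If $0<e<1/2$ and $m=O(1/(a^3L))$, then w.h.p. $N_i^\mu=\lambda+k\xi_i+o(k)$, uniformly in $\mu$ and $i$.*

Suppose $m\le\theta/(a^3L)$ with $0<\theta<1/8$, and fix $x$ with $\sqrt{2\theta}<x<1/2$. By (5.7),

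$$
\mathrm{Prob}\{|\xi_i|\ge x\}\le n^{-x^2/(2\theta)+o(1)}=o(1/n).
$$

So w.h.p. every crosstalk lies within $(x+o(1))k$ of $\lambda$, and both rules store all the patterns.

Suppose instead that $m\sim\theta/(a^3L)$ with $\theta>1/8$, and fix $x$ with $1/2<x<\sqrt{2\theta}$. By (5.8), the expected number of $j$ with $\xi_j\ge x$ is $n^{1-x^2/(2\theta)+o(1)}\to\infty$.

These events are pairwise nonpositively correlated. Indeed, given $d_i=d$, the variable $d_j$ is the sum of independent $\mathrm{Bin}(d,\frac{k-1}{n-1})$ and $\mathrm{Bin}(m-d,\frac{k}{n-1})$ variables, and so decreases stochastically in $d$. The variance of the count is therefore at most its mean. By Chebyshev's inequality, w.h.p. some $\xi_j\ge x$. In the same way, w.h.p. some $\xi_i\le-x$.

Finally, w.h.p. every ordered pair $(i,j)$ of distinct neurons belongs to a triple, since the probability of an exception is at most

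$$
n^2(1-a+b)^m\le n^2\exp\{-ma(1-a)\}\to0 .
$$

By Lemma 3, the pair just found gives a reversed triple. The critical load is thus $1/(8a^3L)$ for both rules, which is the first row of the table.

### 5.4. Very large loads

Let $m/C_n\to\infty$, and let $m_0$ be twice the activity-control value of $C_n$, rounded to an integer. We have shown that the first $m_0$ patterns w.h.p. have a reversed triple $(\mu,i,j)$. Condition on these patterns and fix such a triple.

A further pattern $\mathbf s$, with support $S$, adds to $N_j^\mu-N_i^\mu$ the amount

$$
(s_j-s_i)\bigl|(S\cap S^\mu)\setminus\{i\}\bigr|+s_is_j .
$$

The first term is symmetric about 0, as exchanging $i$ and $j$ shows. The second is nonnegative. The further patterns are independent, so the triple stays reversed with probability at least $1/2$. This completes the proof of Theorem 1. ∎

## REFERENCES

Amari, S. (1989). Characteristics of sparsely encoded associative memory. *Neural Networks*, **2**, 451–457.

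Barnfield, N., Kim, J., Nichani, E., Lee, J. D., & Lu, Y. M. (2026). Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189.

Bollobás, B. (2001). *Random graphs* (2nd ed.). Cambridge: Cambridge University Press.

Bovier, A. (1999). Sharp upper bounds on perfect retrieval in the Hopfield model. *Journal of Applied Probability*, **36**, 941–950.

Graham, B., & Willshaw, D. (1995). Capacity and information efficiency of a brain-like associative net. *Advances in Neural Information Processing Systems*, **7**, 513–520.

Gripon, V., Heusel, J., Löwe, M., & Vermet, F. (2016). A comparative study of sparse associative memories. *Journal of Statistical Physics*, **164**, 105–129.

Heusel, J., & Löwe, M. (2017). The sparse Blume-Emery-Griffiths model of associative memories. arXiv:1711.08626.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

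Kistler, N. (2014). Derrida's random energy models. From spin glasses to the extremes of correlated random fields. arXiv:1412.0958.

Löwe, M., & Vermet, F. (2026). On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217.

McEliece, R. J., Posner, E. C., Rodemich, E. R., & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, **IT-33**, 461–482.

Palm, G. (1980). On associative memory. *Biological Cybernetics*, **36**, 19–31.

Willshaw, D. J., Buneman, O. P., & Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, **222**, 960–962.

## APPENDIX A. GENERATING FUNCTION OF THE WEIGHTS

We prove Lemma 1. Put $z_f=u_f-1$ and $z=\max|z_f|=O(L/k)$. For one random support $S$, expanding the product over subsets of $F$ gives

$$
E\prod_{f\in F}\bigl(1+z_f1[f\subset S]\bigr)=1+b\sum_f z_f+\Delta,
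$$

where $\Delta$ collects the subsets with at least two edges.

Such a subset covers $r\ge3$ neurons, one of which is a centre. There are at most $4(8k)^{r-1}$ choices for this set of neurons. Each choice spans at most $4r$ edges of $F$ and lies in $S$ with probability at most $a^r$. Since $z$ is bounded and $ka\to0$,

$$
|\Delta|\le z^2\sum_{r\ge3}4(8k)^{r-1}(2+2z)^{4r}a^r=O(z^2k^2a^3)=O(L^2a^3).
$$

Also $b\sum z_f=O(La^2)$. The logarithm of the expectation is therefore $b\sum z_f+O(L^2a^3)$. Multiply by $m-1$ or $m-2$, and note that $mL^2a^3=O(Lk^2/n)\to0$ and $La^2\to0$. ∎

## APPENDIX B. EXISTENCE OF EXTREME CROSSTALK

We prove Lemma 2. For each $\mu$ and $l$, let $u=u_1$ if $l\in S^\mu$ and $u=u_0$ otherwise. Put $\delta=kL^{-1/4}$ and

$$
\Lambda_l^\mu=u^{N_l^\mu}\exp\{-\beta|F_l^\mu|(u-1)\},\qquad
\phi_l^\mu=\Lambda_l^\mu\,1\bigl[\,|N_l^\mu-\lambda u|\le\delta\,\bigr].
$$

Let $Z$ be the average of $\phi_i^\mu\phi_j^\mu$ over all $mk(n-k)$ triples. If $Z>0$, the required triple exists. Since $\mathrm{Prob}\{Z>0\}\ge(EZ)^2/EZ^2$, it suffices to show that $EZ\to1$ and $EZ^2\le1+o(1)$.

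By (5.2), $\phi_l^\mu\le\exp\{\lambda g(u)+o(L)\}$. Hence, for every triple,

$$
\phi_i^\mu\le n^{A+o(1)},\qquad \phi_j^\mu\le n^{B+o(1)}. \tag{B.1}
$$

Next, condition on one or two patterns, and let only the remaining ones contribute to the crosstalk. Take at most four stars of the conditioned patterns, with $q$ edges lying in two stars and none in three. Lemma 1 gives, for the corresponding factors,

$$
E\prod\Lambda=\exp\{O(q)+o(1)\}. \tag{B.2}
$$

Indeed, an edge in one star cancels against the normalization, and an edge in two leaves $\beta(u-1)(u'-1)=O(1)$ in the exponent.

**First moment.** Condition on $S^\mu$. For a triple, (B.2) gives $E\Lambda_i^\mu\Lambda_j^\mu\to1$. Let $t=\pm\lambda^{-1/2}$, so that $\exp t$ is moderate. For $l=i$ or $l=j$, Lemma 1 and (5.2) give

$$
E\bigl[\Lambda_i^\mu\Lambda_j^\mu\exp\{t(N_l^\mu-\lambda u)\}\bigr]
=\exp\{\lambda u(\exp t-1-t)+O(1)\}=O(1).
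$$

The truncation therefore removes only $O(\exp\{-\delta/\sqrt\lambda\})=o(1)$ from the expectation, and $EZ\to1$.

**Second moment.** The quantity $EZ^2$ is the expectation of $\phi_i^\mu\phi_j^\mu\phi_{i'}^\nu\phi_{j'}^\nu$ for two triples $(\mu,i,j)$ and $(\nu,i',j')$ chosen independently and uniformly.

The case $\mu=\nu$ has probability $1/m$. Within it, $i=i'$ and $j=j'$ occur independently, with probabilities $1/k$ and $1/(n-k)$. Bound one copy of each repeated factor by (B.1). Bound the product of the remaining factors by (B.2), where $q\le1$ because only the edge $\{i,i'\}$ can be shared. This case contributes

$$
O\Bigl(\frac1m\Bigl(1+\frac{n^{A+o(1)}}k\Bigr)\Bigl(1+\frac{n^{B+o(1)}}n\Bigr)\Bigr),
$$

which tends to 0 by (5.4) and the hypotheses on $A$ and $B$.

If $\mu\ne\nu$, then $V=S^\mu\cup\{j\}$ and $V'=S^\nu\cup\{j'\}$ are independent uniform $(k+1)$-sets. Condition on the two patterns and the two triples, and let $R=|V\cap V'|$. Each of the two patterns adds at most $R$ to a crosstalk of the other. A shared edge lies in $V\cap V'$ and contains $i$ or $j$, so $q\le2R$. By (B.2), the conditional expectation is at most $(1+o(1))K^R$ for a constant $K>1$. Finally,

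$$
EK^R=E\sum_{G\subset V}(K-1)^{|G|}1[G\subset V']\le\Bigl(1+(K-1)\frac{k+1}{n}\Bigr)^{k+1}\to1,
$$

since $k^2/n\to0$. Thus $EZ^2\le1+o(1)$. ∎

## APPENDIX C. CROSSTALK AND UNIT USAGE

We prove Lemma 3. Since $ma=o(a^{-2})$, inequality (5.7) shows that w.h.p. $d_i\le a^{-2}$ for all $i$.

Fix $\mu$ and $i$. Condition on $S^\mu$ and on which patterns contain $i$, and suppose that $d_i\le a^{-2}$. Then $N_i^\mu$ is a sum of $d_i-s_i^\mu$ independent hypergeometric variables, each of mean $(k-s_i^\mu)(k-1)/(n-1)=ka+O(a)$. Its conditional mean is therefore

$$
kad_i+O(ka+1/a)=\lambda+k\xi_i+o(k),
$$

where we used $1/a=o(k)$, which holds because $e<1/2$.

This mean is $O(k/a)=O(n)$. By (5.7), a deviation from it of $\sqrt n\,L=o(k)$ has probability at most $2\exp\{-\kappa L^2\}$ for some constant $\kappa>0$. The number $mn$ of pairs $(\mu,i)$ is polynomial in $n$, so a union bound finishes the proof. ∎
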